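\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,enumerate}

\newcommand{\Pro}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\round}{\mathrm{Round}}
\newcommand{\erel}{\mathrm{err}_{\mathrm{rel}}}
\newcommand{\cov}{\mathrm{Cov}}
\newenvironment{myproof}[1]{\medskip\noindent\textbf{Proof of #1:}}{\hfill$\square$\medskip}

\begin{document}

\title{Roundoff Error Distributions Without Densities: An Entropy Threshold for Products and Quotients of Independent Operands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Roundoff Error Distributions Without Densities}
\institute{}
\maketitle

\begin{abstract}
Constantinides, Dahlqvist, Rakamari\'c and Salvia gave a closed form for the distribution of the roundoff error of a random variable with a differentiable density, with a remainder of the order of the unit roundoff $u=2^{-p-1}$. Operands held in a machine have no density. We prove that the limiting closed form still describes the product and the quotient of \emph{arbitrary} independent nonzero operands, under rounding to nearest and apart from underflow and overflow. The error in the distribution function is at most $82\kappa^{1/3}$, where $\kappa=2^{p-H(X)-H(Y)}$ and $H$ is the collision entropy of the rounded significand. For floating-point operands we also prove the bound $O(u^{-\varepsilon}\kappa^{1/2})$ for every $\varepsilon>0$. Both the threshold of $p$ bits of total entropy and the exponent $1/2$ are optimal, and no such theorem holds for addition. When the significand does have a density with $r$ integrable derivatives, explicit correction terms reduce the remainder from $O(u)$ to $O(u^r)$. We also bound the covariance between a result and its error, and the dependence between the errors of suitably separated operations in a program.
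\end{abstract}

\section{Introduction}\label{sec:intro}

When the inputs of a numerical program are random, so are its roundoff errors. A sound probabilistic analysis needs their distribution, together with a guaranteed bound on any approximation made in computing it. Constantinides, Dahlqvist, Rakamari\'c and Salvia~\cite{CDRS} provide both for a random variable $Z$ with a differentiable density. Their Theorem~2 expresses the density of the relative error of $Z$ as a closed form plus a remainder. Apart from the extreme exponents, the bound on the integral of the remainder is of the order of the unit roundoff $u$. Their Theorem~4 bounds the covariance between $Z$ and its error when the density is constant on every rounding interval.

These results are meant for variables $Z=X\ \mathrm{op}\ Y$, where $X$ and $Y$ are the operands of an instruction. On a machine, however, $X$ and $Y$ are floating-point numbers, and $Z$ is discrete. Their distributions need not even look smooth at the scale of the last bit, since they come out of earlier roundings, branches and table lookups. Does the closed form survive? If so, which property of the operands takes the place of smoothness, and how large is the remainder?

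Consider the expression $X\times Y$ in a format with $p$ fraction bits. If each operand uses fewer than $p/2$ of these bits, the product is exact and the closed form is wrong. We show that for independent operands, such a shortage of random bits is the only way the closed form can fail. Once the two significands together carry substantially more than $p$ bits of collision entropy, the error follows the closed form, however irregular the operands are. The same is true of $X\div Y$. The hypothesis is one that can be verified: it follows from an ordinary worst-case error bound on each operand and a bound on the density of its ideal value.

Our contributions are the following. They concern rounding to nearest; underflow and overflow are accounted for separately in \S\ref{subsec:pbox}.
\begin{enumerate}[(i)]
\item Our main result removes the density hypothesis from \cite[Theorem~2]{CDRS} for products and quotients of independent nonzero operands. The remainder, now measured on distribution functions, is explicit at every precision (Theorem~\ref{thm:main}).
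\item We show that the entropy threshold is exact, and that for floating-point operands our remainder is optimal up to a factor $u^{-\varepsilon}$. A remainder of order $u$ is impossible even for uniform floating-point operands (Theorem~\ref{thm:lower}).
\item When the significand has a sufficiently smooth density, we expand the error density to any order in $u$, with a uniform remainder (Theorem~\ref{thm:density}).
\item We derive covariance bounds (Theorem~\ref{thm:cov}), and a bound on the joint distribution of the multiplicative errors of a program under a condition on how inputs are shared (Corollary~\ref{cor:program}).
\end{enumerate}

\section{Overview Through an Application}\label{sec:overview}

Suppose that a controller computes a power as the double-precision product ($p=52$) of a voltage and a current. After scaling, the true values are independent and uniform on $[1,2)$. Each passes through its own processing pipeline, about which we know only that its relative error is at most $10u$. The last few bits of each operand may therefore be arbitrary.

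No theorem about densities applies to this product. Proposition~\ref{prop:entropy} shows, however, that each operand has at least $52-\log_2 42>46.6$ bits of entropy. By Theorem~\ref{thm:main}(a), the error of the multiplication, measured in half-units in the last place, has a distribution function within $0.0061$ of the uniform one. This holds for every pair of pipelines meeting the specification.

Now suppose instead that both values are stored in single precision before they are multiplied. Their histograms look the same as before. But the total entropy has dropped to at most $46$ bits, below the threshold of $52$, and every product is exact.

Table~\ref{tab:rates} shows how the remainder depends on what is known about the operands.

\begin{table}[tb]
\centering
\caption{Worst-case distance $\Delta_0$ between the distribution function of the error and the closed form, for $\times$ and $\div$ on independent floating-point operands. Constants are omitted; they may depend on $\varepsilon>0$ and, in the first row, on the variations.}
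\label{tab:rates}
\begin{tabular}{@{}l@{\quad}l@{\quad}l@{}}
\toprule
Significands of the operands & Lower bound & Upper bound\\
\midrule
rounded from densities of bounded variation & $u\log(1/u)$ & $u^{1-\varepsilon}$\\
all probabilities at most $2\cdot2^{-p}$ & $u^{1/2}$ & $u^{1/2-\varepsilon}$\\
entropies at least $s,s'$ ($s,s'\le p-1$, $s+s'\ge p$) & $2^{(p-s-s')/2}$ & $u^{-\varepsilon}2^{(p-s-s')/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Floating-Point Arithmetic}

Fix a precision $p\ge2$, and put $N=2^p$ and $u=1/(2N)$. Every real $x\neq0$ can be written uniquely as $\pm2^e m(x)$ with $e\in\Z$ and \emph{significand} $m(x)\in[1,2)$. The reals with a given sign and exponent form a \emph{binade}. We let $\F$ be the set of $x\ne0$ such that $Nm(x)$ is an integer. The exponent range is thus unbounded until \S\ref{subsec:pbox}.

The map $\round$ replaces $m(x)$ by $k/N$, where $k$ is an integer nearest to $Nm(x)$. Ties are broken by any rule depending only on $m(x)$, such as ties-to-even. The relative error is $\erel(x)=(x-\round(x))/x$. To a nonzero random variable $Z$ we associate
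\begin{equation}\label{eq:MTW}
M=m(Z),\qquad T=\frac{\erel(Z)}{u},\qquad W=MT=2(NM-k)\in[-1,1].
\end{equation}
So $T$ is the relative error in multiples of $u$, and $W$ is the error in half-units in the last place.

\subsection{Probability Theory}

\noindent\textbf{The Closed Form.}
Let $U$ be uniform on $[-1,1]$ and independent of everything else. We compare $W$ with $U$, and $T$ with $U/M$. Whatever the distribution of $M$, the variable $U/M$ has the density
\begin{equation}\label{eq:closed}
d_\infty(t)=\tfrac12\,\Exp{M\,\one_{\{|t|M\le1\}}}.
\end{equation}
We write $G$ for its cumulative distribution function (CDF). If $Z$ has a density, \eqref{eq:closed} is the function $d_{hp}$ of \cite[Theorem~2]{CDRS} with $u$ set to $0$. If $M$ is uniform, it is the `typical distribution' of \cite{CDRS,DSC}.

\medskip\noindent\textbf{Entropy.}
For a nonzero real random variable $X$ and $n\in\Z$, let
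\[
P_X(n)=\Pro{m(\round(X))=n/N},
\]
which vanishes unless $N\le n<2N$. The \emph{collision probability} and the \emph{collision entropy} of the significand are
\[
c(X)=\sum_nP_X(n)^2\in[1/N,1],\qquad H(X)=-\log_2c(X)\in[0,p].
\]
For two operands we set
\[
\kappa=N\,c(X)\,c(Y)=2^{\,p-H(X)-H(Y)}\ \ge\ 1/N.
\]

\noindent\textbf{Distance to the Closed Form.}
The quantity needed for a sound bound on the CDF of the error is
\[
\Delta_0=\sup_t\big|\Pro{T\le t}-G(t)\big|.
\]
We will bound a larger one, which also measures dependence. Let $\mathcal A$ and $\mathcal B$ be independent $\sigma$-algebras such that $X$ is $\mathcal A$-measurable and $Y$ is $\mathcal B$-measurable. They may contain the entire histories of the two operands. For $Z=X\ \mathrm{op}\ Y$, a \emph{test event} is an event $E=A\cap B\cap\{M\in J\}$, where $A\in\mathcal A$, $B\in\mathcal B$ and $J\subseteq[1,2)$ is an interval. We define $\Delta$ as the supremum, over all test events $E$ and all $t$, of the two quantities
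\[
\big|\Pro{E,\ T\le t}-\Pro{E,\ U/M\le t}\big|,\qquad
\big|\Pro{E,\ W\le t}-\Pro{E,\ U\le t}\big|.
\]
Clearly $\Delta_0\le\Delta\le1$.

\section{Distribution of Floating-Point Roundoff Errors}\label{sec:dist}

We start in the setting of \cite{CDRS}, where a density is available, and sharpen the remainder. We then dispense with the density, show that the resulting bounds are optimal, and turn to covariances. The proofs are deferred to the Appendix.

\subsection{Variables with a Density}\label{subsec:density}

If $Z$ has density $f$, then $M$ has density $g(m)=\sum_e2^e\big(f(2^em)+f(-2^em)\big)$. Let $\widetilde B_j(x)=B_j(x-\lfloor x\rfloor)$, where $B_j$ is the $j$th Bernoulli polynomial.

\begin{theorem}\label{thm:density}
Let $M$ have density $g$, let $\varphi(m)=mg(m)/2$, and let $r\ge1$. Assume that the $r$th distributional derivative of $\varphi$ on $(1,2)$ is a measure of finite total variation $V_r$. For $|t|<1$ put $\eta=2u/(1-tu)$ and $b=\min(2,1/|t|)$. Then $T$ has a density which is given, for almost every $t\in(-1,1)$, by
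\[
d(t)=d_\infty(t)+\sum_{j=1}^r\frac{(-\eta)^j}{j!}\Big[\widetilde B_j(m/\eta)\,\varphi^{(j-1)}(m)\Big]_{m=1^+}^{m=b^-}+R_r(t),
\]
where
\[
|R_r(t)|\le4V_r\Big(\frac{u}{\pi(1-u)}\Big)^r.
\]
\end{theorem}

The case $r=1$ gives $|d-d_\infty|=O(u)$ uniformly in $t$ for every $g$ of bounded variation, jumps included. Each further derivative gains a factor $u$, and no sum over floating-point numbers is involved.

We can compare with the two single-precision examples of \cite{CDRS}. For the standard normal distribution, the bound reported there on the integral of the remainder is $3.2\cdot10^{-7}$. Summing over binades gives
\[
V_2\le\tfrac12\int|x|\,|(xf)''|\,dx=\tfrac12\int|x^4-3x^2|f\,dx\le3,
\]
so $\int|R_2|<10^{-14}$. For the uniform distribution on $[-2,2]$ the reported bound is $1.2\cdot10^{-7}$. Here $g=1$ and $V_2=0$, so our formula is exact at every precision.

\subsection{Operands Without a Density}\label{subsec:main}

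We now come to the main result. For floating-point operands $T$ is discrete, so its total variation distance from any density is $1$. This is why we compare CDFs. Let $\tau(n)$ be the number of divisors of $n$, and let $C_\varepsilon$ denote a constant depending only on $\varepsilon>0$.

\begin{theorem}\label{thm:main}
Let $X,Y$ be independent nonzero real random variables, and let $Z=X\times Y$ or $Z=X\div Y$.
\begin{enumerate}[(a)]
\item With no further assumption,
\[
\Delta\le82\,\kappa^{1/3}.
\]
\item If $X$ and $Y$ take values in $\F$, then
\[
\Delta\le60p^2\Big(N\,c(X)\sum_n\tau(n)P_Y(n)^2\Big)^{1/2}\le C_\varepsilon\,u^{-\varepsilon}\kappa^{1/2}.
\]
\item If $X$ and $Y$ take values in $\F$ and $v(X)=N\sum_{n\in\Z}|P_X(n+1)-P_X(n)|$, then
\[
\Delta_0\le C_\varepsilon\,u^{-\varepsilon}\,v(X)\max_nP_Y(n).
\]
In particular, $\Delta_0=O(u^{1-\varepsilon})$ if $X,Y$ are the roundings of two fixed independent variables whose significands have densities of bounded variation.
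\end{enumerate}
\end{theorem}

Part (a) covers discrete, singular and continuous operands alike, including operands stored in other formats. Only the sum of the two entropies matters. The constants are not optimized. For uniform floating-point significands, (a) gives $\Delta<5\cdot10^{-4}$ in double precision, but says little in single precision. Parts (b) and (c) identify the exponents as $p$ grows.

\subsection{Optimality}\label{subsec:lower}

\begin{theorem}\label{thm:lower}
Let $p\ge4$, and let the operation be either $\times$ or $\div$.
\begin{enumerate}[(a)]
\item For all $s,s'\in[0,p-1]$ there are independent $X,Y$ with values in $\F$ such that $H(X)\ge s$, $H(Y)\ge s'$ and
\[
\Delta_0\ge2^{-14}\min\big(1,\,2^{(p-s-s')/2}\big).
\]
\item There are independent $X,Y$ with values in $\F$, each giving every significand a probability between $1/(2N)$ and $2/N$, such that $\Delta_0\ge\sqrt u/40$.
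\item If $X,Y$ are independent and uniform on $\F\cap[1,2)$, then $\Delta_0\ge(p-1)u/4$.
\end{enumerate}
\end{theorem}

Consider the largest value of $\Delta_0$ over independent floating-point operands with entropies at least $s$ and $s'$, where $s,s'\le p-1$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, it tends to zero \emph{if and only if} $s+s'-p\to\infty$, and it equals $\min(1,2^{(p-s-s')/2})$ up to a factor $u^{o(1)}$. Part (b) shows that the square root persists for nearly uniform operands. Part (c) shows that the order $u$ obtained for densities in \cite{CDRS} does not carry over to machine operands, even uniform ones.

The two structural hypotheses of Theorem~\ref{thm:main} are also needed. For \emph{addition}, take $X,Y$ as in (c). The sum is exact with probability $1/2$, so $\Delta_0\ge1/4$ although both entropies are maximal. For \emph{dependent operands}, note that one of the conditions $T\le0$ and $T>0$ holds for at least half of all pairs in $(\F\cap[1,2))^2$. If $(X,Y)$ is uniform on those pairs, both entropies are at least $p-1$, yet $\Delta_0\ge1/2$.

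\subsection{Covariance Structure}\label{subsec:cov}

Since $|T|\le1/M$, we cannot expect $Z$ and $T$ to be nearly independent in general. They are nevertheless nearly uncorrelated. The inequality $|\erel|\le u$ already gives a covariance of order $u$, so the aim is to get below that order.

\begin{theorem}\label{thm:cov}
\begin{enumerate}[(a)]
\item Let $Z$ have density $f$ and finite mean $\mu$, and let $w(x)=(1-\mu/x)f(x)$. Assume that $V=\sum_I4^{e(I)}\int_I|dw|<\infty$, where $I$ ranges over the open binades and $e(I)$ is the exponent of $I$. Then
\[
|\cov(Z,\erel(Z))|\le u^2V/2.
\]
If $w$ is moreover absolutely continuous on every $I$, then $u^{-2}\cov(Z,\erel(Z))$ tends to $-\frac16\sum_I4^{e(I)}\int_Iw'$ as $p\to\infty$.
\item Let $Z$ be as in Theorem~\ref{thm:main}, and assume that it is bounded. Then
\[
|\cov(Z,\erel(Z))|\le10\,u\,\Delta\,\|Z\|_\infty.
\]
\end{enumerate}
\end{theorem}

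For $Z$ uniform on $[1,2]$ the covariance is asymptotic to $-u^2/8$, so the order in (a) is attained. Part (a) adapts a known technique for moments of rounded variables~\cite{Chen,PG}. Part (b) needs no density, and gives $O(u^{3/2-\varepsilon}\|Z\|_\infty)$ for floating-point operands with entropies $p-O(1)$.

\subsection{Error Terms and P-Boxes}\label{subsec:pbox}

A format with a finite exponent range rounds $Z$ as we do whenever $|Z|$ lies between its smallest and largest normal numbers. Let $\rho$ be the probability that it does not, and let $\delta$ be any applicable bound from Theorem~\ref{thm:main}. The CDF of the actual error, in multiples of $u$, then lies between
\[
\max\big(0,\ G(t)-\delta-\rho\big)\qquad\text{and}\qquad\min\big(1,\ G(t)+\delta+\rho\big).
\]
Such an enclosure, a \emph{p-box}, is what the analysis of \cite{CDRS} uses as its error term. Operands that may be zero are handled by conditioning each on being nonzero, which preserves independence.

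\section{Application to Programs}\label{sec:programs}

The entropy hypothesis can be discharged by a worst-case error analysis. The program computing $X$ below may contain loops, branches and repeated variables.

\begin{proposition}\label{prop:entropy}
Suppose that $|X-X_0|\le Ku|X_0|$ with $Ku\le1/2$, and that $m(X_0)$ has a density $g$ with $mg(m)\le\Lambda$. Then $H(X)\ge p-\log_2\big(\Lambda(1+2K)\big)$.
\end{proposition}

Because $\Delta$ allows arbitrary events in the histories of the operands, Theorem~\ref{thm:main} can be applied to several operations in turn. Consider a program with independent random inputs. Let $Z_j=X_j\ \mathrm{op}_j\ Y_j$, for $1\le j\le q$, be some of its multiplications and divisions. Here $X_j,Y_j$ are the operands actually computed, which we assume to be nonzero. Call this list \emph{separated} if for each $j$ there are disjoint sets of inputs $I_j,I_j'$ with two properties:
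\begin{itemize}
\item $X_j$ does not depend on $I_j'$, and $Y_j$ does not depend on $I_j$;
\item none of $Z_1,\dots,Z_{j-1}$ depends on both $I_j$ and $I_j'$.
\end{itemize}
Let $\kappa_j$ be the value of $\kappa$ for $(X_j,Y_j)$ conditionally on the inputs outside $I_j\cup I_j'$. Let $W_j$ be the error of $Z_j$ as in \eqref{eq:MTW}.

\begin{corollary}\label{cor:program}
For a separated list and all $t_1,\dots,t_q\in[-1,1]$,
\[
\Big|\Pro{W_1\le t_1,\dots,W_q\le t_q}-\prod_{j=1}^q\frac{1+t_j}2\Big|\le82\sum_{j=1}^q\Exp{\kappa_j^{1/3}}.
\]
\end{corollary}

In an expression without repeated variables, the list of all multiplications and divisions in evaluation order is separated: take for $I_j$ and $I_j'$ the leaves of the two subtrees. Some sharing is allowed as well. The scalar multiplications in a product of two input matrices form a separated list, and so does the multiplication in $(x+w)\times(y+w)$.

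\section{Related Work}

The closest work is \cite{CDRS}, which builds on \cite{DSC}. The exact density, the closed form and the use of a p-box for the remainder come from these two papers. Our Theorem~\ref{thm:density} starts from their exact density and reads it as a single Riemann sum. The analyzers of Lohar et al.~\cite{Lohar} and of Tao et al.~\cite{Tao} compute probabilistic thresholds for the total error of a program. They do not determine the distribution of an individual rounding error. Higham and Mary~\cite{HM} derive error bounds from an assumed probabilistic model of these errors.

The error of a product has a long history under Benford's logarithmic law for significands; see Tsao~\cite{Tsao}. Goodman and Feldstein~\cite{GF} analyzed its mean and variance for floating-point operands with that law, using estimates on trailing digits that were later refined in \cite{BFGL}. Those results concern a particular smooth distribution, whereas Theorem~\ref{thm:main} is uniform over all distributions. The entropy of rounded random variables is studied for its own sake in \cite{Daniels}.

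The Euler--Maclaurin formula is the classical tool behind Sheppard's corrections for the moments of rounded data. Chen~\cite{Chen} proved second-order moment bounds for non-uniform grids, including floating-point ones. Plaue and Gutzeit~\cite{PG} give sharp second-order bounds on uniform grids for densities of bounded variation. Theorem~\ref{thm:cov}(a) uses the same cancellation.

The tools behind Theorem~\ref{thm:main} come from analytic number theory. Bilinear estimates of the type of our Lemma~\ref{lem:bilinear} are classical. They include the double large sieve~\cite{BI} and the basic $L^2$ bound for the Fourier transform of a multiplicative convolution; see \cite{OSS}. Here we also have to handle the change of exponent and, for the optimal rate, to treat many harmonics at once. The idea that a bilinear function of two independent sources is nearly uniform above a total-entropy threshold is that of Chor and Goldreich~\cite{CG}. Theorem~\ref{thm:lower}(b) uses the standard random-signs argument for `unbalancing lights'~\cite{AS}. We know of no earlier entropy criterion for the distribution of floating-point errors.

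\section{Conclusions and Future Work}

For products and quotients of independent operands, the closed-form error distribution does not require smoothness. It holds once the total entropy of the significands is well above $p$ bits, and for floating-point operands we determined the worst-case remainder up to a factor $u^{o(1)}$. When a smooth density is available, the remainder can be made of arbitrarily high order.

We do not know whether the divisor function can be removed from Theorem~\ref{thm:main}(b), or whether the exponent $1/2$ holds for operands outside $\F$. Smaller constants would be needed to make the entropy bounds useful in single precision, and we have not implemented them in an analyzer.

\appendix

\section{Proofs}

We write $\ee(x)=\exp(2\pi ix)$, and $\|x\|$ for the distance from $x$ to $\Z$. For $x\notin\Z$ let $\psi(x)=x-\lfloor x\rfloor-\frac12$. At an integer, $\psi$ stands for some value in $[-\frac12,\frac12]$, which may differ between occurrences. We use four published results.

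\begin{itemize}
\item \emph{Vaaler's approximation} (\cite{Vaaler}; \cite[Theorem~A.6]{GK}). For every integer $Q\ge1$ there are coefficients with $|c_h|\le1/(2\pi|h|)$ such that
\[
\Big|\psi(x)-\sum_{1\le|h|\le Q}c_h\ee(hx)\Big|\le\frac1{2Q+2}\sum_{|h|\le Q}\Big(1-\frac{|h|}{Q+1}\Big)\ee(hx).
\]
Taking one-sided limits shows that this holds at the integers for every value of $\psi$ in $[-\frac12,\frac12]$.
\item \emph{Van der Corput's lemma} \cite[Lemma~4.4]{Tit}. If $\phi$ is real and $\phi''\ge a>0$ on a bounded interval, then the integral of $\exp(i\phi)$ over that interval has modulus at most $8/\sqrt a$.
\item \emph{The large sieve} \cite{MV}. If $\|\theta-\theta'\|\ge\delta$ for all distinct $\theta,\theta'\in\Theta$, and $I$ is a set of consecutive integers, then
\[
\sum_{\theta\in\Theta}\Big|\sum_{j\in I}a_j\ee(j\theta)\Big|^2\le\big(|I|+\delta^{-1}\big)\sum_{j\in I}|a_j|^2.
\]
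\item \emph{The divisor bound} \cite[Theorem~315]{HW}: $\tau(n)\le C_\varepsilon n^\varepsilon$.
\end{itemize}

\subsection*{Proofs for \S\ref{subsec:density}}

\begin{myproof}{Theorem~\ref{thm:density}}
Note that $1/\eta=N-t/2$. By \eqref{eq:MTW}, and ignoring ties, a significand $m$ rounds to $k/N$ with $T=t$ exactly when $m=k\eta$ and $|t|m\le1$. For fixed $k$, the map $t\mapsto m=k\eta$ is increasing, with derivative $m\eta/2$. Changing variables for each $k$ gives
\[
d(t)=\eta\sum_{k:\ 1<k\eta<b}\varphi(k\eta)\qquad\text{for almost every }t.
\]
This is a rearrangement of \cite[Theorem~1]{CDRS}, and it is a Riemann sum for $\int_1^b\varphi=d_\infty(t)$.

We take for $\varphi$ a representative of bounded variation. We exclude the countably many $t$ for which some $k\eta$ equals $1$, $b$ or a discontinuity of $\varphi$. Since $\lfloor x\rfloor=x-\frac12-\widetilde B_1(x)$,
\[
d(t)=d_\infty(t)-\eta\int_{(1,b)}\varphi(m)\,d\widetilde B_1(m/\eta).
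\]
We integrate by parts $r$ times, using that $\widetilde B_j$ is continuous with $\widetilde B_j'=j\widetilde B_{j-1}$ almost everywhere for $j\ge2$. This gives the stated boundary terms and
\[
R_r(t)=-\frac{(-\eta)^r}{r!}\int_{(1,b)}\widetilde B_r(m/\eta)\,d\varphi^{(r-1)}(m).
\]
Finally $|\widetilde B_r|/r!\le4/(2\pi)^r$. For $r=1$ this follows from $|\widetilde B_1|\le\frac12$. For $r\ge2$ it follows from the Fourier series $\widetilde B_r(x)/r!=-\sum_{h\ne0}(2\pi ih)^{-r}\ee(hx)$.
\end{myproof}

\subsection*{Proofs for \S\ref{subsec:main}}

We first reduce the problem to exponential sums.

\begin{lemma}\label{lem:reduce}
For every integer $Q\ge1$,
\[
\Delta\le\frac1{Q+1}+1.14\,\sup_{E,\lambda}\ \sum_{h=1}^Q\frac1h\big|\Exp{\one_E\,\ee(h\lambda M)}\big|,
\]
where $E$ ranges over test events and $|\lambda-N|\le\frac12$. The same bound holds for $\Delta_0$ with $E$ restricted to the events $\{M\in J\}$.
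\end{lemma}

\begin{myproof}{Lemma~\ref{lem:reduce}}
Both quantities in the definition of $\Delta$ vanish if $|t|>1$. Otherwise they compare the events $W\le\ell$ and $U\le\ell$, where $\ell=tM$ or $\ell=t$. These events agree where $\ell\ge1$ or $\ell<-1$. Shrinking the interval $J$, we may assume that $-1\le\ell<1$ on $E$.

By \eqref{eq:MTW}, $W\le\ell$ means that $k\ge k'$, where $k'=\lceil NM-\ell/2\rceil$. We have $-2<k-k'<1$, so the indicator of this event is $k-k'+1$. Also
\[
k=NM-\psi(NM+\tfrac12),\qquad k'=NM-\tfrac\ell2+\tfrac12-\psi(NM-\tfrac\ell2).
\]
Therefore, on $E$,
\[
\one_{\{W\le\ell\}}-\frac{1+\ell}2=\psi(NM-\tfrac\ell2)-\psi(NM+\tfrac12).
\]
Here $(1+\ell)/2$ is the conditional probability that $U\le\ell$. Each argument of $\psi$ is $\lambda M$ plus a constant, with $|\lambda-N|\le\frac12$. By Vaaler's approximation, each of the two terms $\Exp{\one_E\psi(\cdot)}$ has modulus at most
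\[
\frac1{2Q+2}+\sum_{h=1}^Q\Big(\frac1{\pi h}+\frac1{Q+1}\Big(1-\frac h{Q+1}\Big)\Big)\big|\Exp{\one_E\,\ee(h\lambda M)}\big|.
\]
Since $x(1-x)\le\frac14$, the coefficient is at most $(\frac1\pi+\frac14)/h<0.57/h$.
\end{myproof}

The next lemma bounds a single exponential sum. Taking logarithms turns both operations into sums on a circle, and turns the change of exponent into reduction modulo $\ln2$.

\begin{lemma}\label{lem:bilinear}
Let $p\ge6$ and $\omega\ge N-\frac12$. In the setting of Theorem~\ref{thm:main}, every test event $E$ satisfies
\[
\big|\Exp{\one_E\,\ee(\omega M)}\big|\le124\sqrt{\omega\,c(X)\,c(Y)}.
\]
\end{lemma}

\begin{myproof}{Lemma~\ref{lem:bilinear}}
Write $E=A\cap B\cap\{M\in J\}$. Put $L=\ln2$, $K=4\pi\omega$, $S=\ln m(X)$ and $S'=\ln m(Y)$. Then $\ln M\equiv S\pm S'\pmod L$, and $Ku\ge6$.

The value of the rounded significand partitions the circle $\R/L\Z$ into $N$ arcs, which we call cells. The cell of $n/N$ has length $\ln\frac{n+1/2}{n-1/2}$ for $N<n<2N$, and length $\ln\frac{1+u}{1-u/2}$ for $n=N$. All these lengths lie in $[u,2u]$. The variables $S$ and $S'$ fall in the $n$th cell with probabilities $P_X(n)$ and $P_Y(n)$.

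\emph{Step 1: smoothing the cutoff.}
Let $\Gamma$ be an arc of length at most $u$. If $S\pm S'\in\Gamma$ and one of $S,S'$ lies in a given cell, then the other lies in an arc of length at most $3u$. That arc meets at most five cells. Applying Cauchy--Schwarz to the sum over compatible pairs of cells, we get
\begin{equation}\label{eq:arc}
\Pro{S\pm S'\in\Gamma}\le5\sqrt{c(X)c(Y)}.
\end{equation}
Define on $\R$
\[
\chi(s)=\min\big(1,\,K\operatorname{dist}(s,\R\setminus\ln J)\big),\qquad\phi(s)=2\pi\omega\exp(s),\qquad F=\chi\exp(i\phi).
\]
The function $F$ is continuous and vanishes outside $(0,L)$. The cutoff $\chi$ differs from $\one_{\ln J}$ only on two intervals of length at most $1/K\le u$. By \eqref{eq:arc},
\begin{equation}\label{eq:cut}
\big|\Exp{\one_E\ee(\omega M)}-\Exp{\one_A\one_BF(\ln M)}\big|\le10\sqrt{c(X)c(Y)}.
\end{equation}

\emph{Step 2: the Fourier transform of $F$.}
Let $\widehat F(\xi)=\int F(s)\exp(-i\xi s)\,ds$. On $[0,L]$ we have $\phi''=\phi'=\phi\in[K/2,K]$. By van der Corput's lemma, the integral of $\exp(i\phi(s)-i\xi s)$ over any subinterval of $[0,L]$ has modulus at most $\beta=8\sqrt{2/K}$.

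On $[0,L]$, the functions $\chi$ and $\phi^2/K^2$ take values in $[0,1]$, and their superlevel sets are intervals. So $\chi$ and $\chi\phi^2/K^2$ are averages of indicators of intervals, and the bound $\beta$ remains valid with either of them as a weight. In particular $|\widehat F|\le\beta$. In the sense of distributions,
\[
F''=\big(\chi''+2i\chi'\phi+i\chi\phi-\chi\phi^2\big)\exp(i\phi).
\]
The first three terms are measures of total variation at most $4K$, $4K$ and $K$. Hence $\xi^2|\widehat F(\xi)|\le9K+K^2\beta$. Adding $K^2|\widehat F|\le K^2\beta$ gives
\begin{equation}\label{eq:Fhat}
|\widehat F(\xi)|\le\big(K\beta+\tfrac92\big)\frac{2K}{K^2+\xi^2},\qquad K\beta=8\sqrt{8\pi\omega}\le40.11\sqrt\omega.
\end{equation}

\emph{Step 3: using the entropy.}
From now on $\xi$ ranges over $(2\pi/L)\Z$. Let
\[
\alpha(\xi)=\Exp{\one_A\exp(i\xi S)},\qquad\alpha'(\xi)=\Exp{\one_B\exp(\pm i\xi S')}.
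\]
Poisson summation gives
\[
\frac1L\sum_\xi\frac{2K}{K^2+\xi^2}\exp(i\xi s)=\sum_{l\in\Z}\exp(-K|s+lL|).
\]
This kernel is positive. So if $\widetilde S$ is an independent copy of $S$,
\[
\frac1L\sum_\xi\frac{2K}{K^2+\xi^2}|\alpha(\xi)|^2\le\Exp{\sum_l\exp(-K|S-\widetilde S+lL|)}.
\]
Lift the cells to $\R$ and number them consecutively. Points in cells whose numbers differ by $r\ne0$ are at distance at least $(|r|-1)u$. For each $r$, Cauchy--Schwarz gives $\sum_nP_X(n)P_X(n+r)\le c(X)$, where indices are read modulo $N$. Since $Ku\ge6$, it follows that
\begin{equation}\label{eq:energy}
\frac1L\sum_\xi\frac{2K}{K^2+\xi^2}|\alpha(\xi)|^2\le\Big(1+\frac2{1-\exp(-Ku)}\Big)c(X)\le3.01\,c(X).
\end{equation}
The same bound holds for $\alpha'$ with $c(Y)$.

\emph{Step 4: conclusion.}
By \eqref{eq:Fhat}, the $L$-periodic extension of $F$ has an absolutely convergent Fourier series. By independence,
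\[
\Exp{\one_A\one_BF(\ln M)}=\frac1L\sum_\xi\widehat F(\xi)\,\alpha(\xi)\,\alpha'(\xi).
\]
We apply \eqref{eq:Fhat}, Cauchy--Schwarz and \eqref{eq:energy}, and add \eqref{eq:cut}. The result is
\[
\big|\Exp{\one_E\ee(\omega M)}\big|\le\big(3.01(40.11\sqrt\omega+4.5)+10\big)\sqrt{c(X)c(Y)}.
\]
The factor in parentheses is at most $124\sqrt\omega$, because $\omega\ge63$.
\end{myproof}

\begin{myproof}{Theorem~\ref{thm:main}(a)}
We may assume that $82\kappa^{1/3}<1$. Then $N\ge1/\kappa>82^3$, so Lemma~\ref{lem:bilinear} applies with $\omega=h\lambda\le hN(1+u)$. Since $\sum_{h\le Q}h^{-1/2}\le2\sqrt Q$, Lemma~\ref{lem:reduce} gives
\[
\Delta\le\frac1{Q+1}+284\sqrt{Q\kappa}.
\]
With $Q=\lfloor\kappa^{-1/3}/27\rfloor\ge3$, the right-hand side is at most $(27+284/\sqrt{27})\kappa^{1/3}<82\kappa^{1/3}$.
\end{myproof}

The exponent $1/3$ arises because the bound of Lemma~\ref{lem:bilinear} grows with $h$. For floating-point operands we avoid this loss by treating a whole dyadic range of $h$ at once.

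\begin{myproof}{Theorem~\ref{thm:main}(b)}
Fix a test event $E=A\cap B\cap\{M\in J\}$ and $|\lambda-N|\le\frac12$. The indices $j,n$ range over the integers in $[N,2N)$. Put
\[
a_j=\Pro{A,\ m(X)=j/N},\qquad\Sigma(\theta)=\max_I\Big|\sum_{j\in I}a_j\ee(j\theta)\Big|,
\]
where $I$ ranges over sets of consecutive indices. Note that $\sum a_j^2\le c(X)$.

Let $\rho_n=n/N$ for a product and $\rho_n=N/n$ for a quotient. If $m(X)=j/N$ and $m(Y)=n/N$, then $M=\sigma\rho_nj/N$. Here $\sigma\in\{\frac12,1\}$ for a product and $\sigma\in\{1,2\}$ for a quotient. For fixed $\sigma$ and $n$, the condition $\sigma\rho_nj/N\in J$ selects consecutive values of $j$. Since $J\subseteq[1,2)$, it also forces $\sigma$ to be the correct factor. Hence, with $\gamma=\sigma\lambda/N$,
\begin{equation}\label{eq:split}
\big|\Exp{\one_E\ee(h\lambda M)}\big|\le\sum_\sigma\sum_nP_Y(n)\,\Sigma(\gamma h\rho_n).
\end{equation}
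We use Lemma~\ref{lem:reduce} with $Q=N-1$. Split the range of $h$ into the $p$ blocks $R\le h<2R$, where $R=1,2,4,\dots,N/2$. For fixed $\sigma$ and $R$ we must bound
\begin{equation}\label{eq:block}
\Omega=\frac1R\sum_{R\le h<2R}\sum_nP_Y(n)\,\Sigma(\gamma h\rho_n)=\frac1R\sum_{\theta\in\Theta}w(\theta)\Sigma(\theta).
\end{equation}
Here $\Theta$ is the set of distinct real numbers $\gamma h\rho_n$, and $w(\theta)$ is the sum of $P_Y(n)$ over the pairs $(h,n)$ that produce $\theta$.

\emph{Spacing.}
As $p\ge2$, we have $\gamma\in[\frac7{16},\frac98]$ for a product and $\gamma\in[\frac78,\frac94]$ for a quotient. In both cases $\Theta\subset(0,9R/2)$. For a product, distinct numbers $\gamma hn/N$ differ by at least $\gamma/N$. For a quotient, distinct numbers $\gamma hN/n$ and $\gamma h'N/n'$ differ by at least $\gamma N/(nn')\ge\gamma/(4N)$. Both gaps exceed $1/(5N)$. Cutting $(0,9R/2)$ into intervals of length $\frac12$ therefore splits $\Theta$ into $9R$ sets, to each of which the large sieve applies with $\delta^{-1}=5N$.

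Every $I$ is a disjoint union of at most $2p$ dyadic subintervals $I'$ of $[N,2N)$. Thus
\[
\Sigma(\theta)^2\le2p\sum_{I'}\Big|\sum_{j\in I'}a_j\ee(j\theta)\Big|^2,
\]
where the sum is over all dyadic subintervals. Each $j$ lies in $p+1$ of them, and $|I'|+5N\le6N$. The large sieve gives
\begin{equation}\label{eq:sieve}
\sum_{\theta\in\Theta}\Sigma(\theta)^2\le9R\cdot2p\cdot(p+1)\cdot6N\,c(X)=108\,p(p+1)RN\,c(X).
\end{equation}

\emph{Multiplicities.}
Fix $n,n'$ and suppose that $h\rho_n=h'\rho_{n'}$. Then $h$ determines $h'$. Moreover $h$ is a multiple of $n'/\gcd(n,n')$ for a product, and of $n/\gcd(n,n')$ for a quotient. So there are at most $2R\gcd(n,n')/N$ such pairs $(h,h')$. We also have
\[
\sum_{n'}\gcd(n,n')\le\sum_{l\mid n}l\cdot\frac{2N}l=2N\tau(n).
\]
Using $2P_Y(n)P_Y(n')\le P_Y(n)^2+P_Y(n')^2$, we obtain
\begin{equation}\label{eq:mult}
\sum_\theta w(\theta)^2\le\frac{2R}N\sum_{n,n'}P_Y(n)P_Y(n')\gcd(n,n')\le4R\sum_n\tau(n)P_Y(n)^2.
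\end{equation}

Let $\kappa^*=Nc(X)\sum_n\tau(n)P_Y(n)^2$, so that $\kappa^*\ge\kappa\ge1/N$. By \eqref{eq:sieve}, \eqref{eq:mult} and Cauchy--Schwarz, $\Omega\le\sqrt{432p(p+1)\kappa^*}$, whatever the value of $R$. Summing over the $p$ blocks and the two values of $\sigma$,
\[
\Delta\le\frac1N+2.28\,p\sqrt{432p(p+1)\kappa^*}\le60p^2\sqrt{\kappa^*}.
\]
The second inequality of (b) follows from the divisor bound.
\end{myproof}

\begin{myproof}{Theorem~\ref{thm:main}(c)}
We keep the notation of the previous proof. To bound $\Delta_0$ we may take $A$ and $B$ to be the sure event, so that $a_j=P_X(j)$. Restricting a finitely supported sequence to an interval does not increase its total variation. Multiplying the sums in $\Sigma(\theta)$ by $1-\ee(\theta)$ therefore gives $4\|\theta\|\,\Sigma(\theta)\le v(X)/N$. Also $\Sigma\le1$, and $v(X)\ge2N\max_ja_j\ge2$. Hence
\begin{equation}\label{eq:bv}
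\Sigma(\theta)\le v(X)\min\Big(1,\frac1{N\|\theta\|}\Big)\le2v(X)\sum_{r=1,2,4,\dots,N}\frac1r\,\one_{\{\|\theta\|\le r/N\}}.
\end{equation}
Let $D=\max_{l\le3N^2}\tau(l)$. We claim that the number of pairs $(h,n)$ with $R\le h<2R$ and $\|\gamma h\rho_n\|\le r/N$ is $O(RrD)$, with an absolute constant.

For a product, $\Theta\subset(0,9R/2)$ has gaps of at least $1/(5N)$. So $O(Rr)$ of its points are within $r/N$ of an integer. Each of them determines $hn<2N^2$, and thus comes from at most $D$ pairs.

For a quotient, the claim is trivial if $r\ge N/4$, as there are only $RN$ pairs. Let $r<N/4$. Since $\gamma h\rho_n>\frac7{16}$, an integer $k$ within $r/N$ of $\gamma h\rho_n$ is positive. It satisfies $|\gamma hN-kn|\le2r$. For each $h$ this leaves at most $4r+1$ values for the positive integer $kn\le3N^2$, and each value has at most $D$ divisors $n$. This proves the claim.

By \eqref{eq:block}, \eqref{eq:bv} and the claim, $\Omega=O(pD\,v(X)\max P_Y)$. Since $1/N\le\max P_Y$, Lemma~\ref{lem:reduce} and \eqref{eq:split} give $\Delta_0=O(p^2D\,v(X)\max P_Y)$. The divisor bound completes the estimate.

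For the last assertion, let $X=\round(X_0)$. Suppose that the density $g$ of $m(X_0)$, extended by zero to $\R$, has total variation $V$, so that $g\le V/2$. The sequence $a'_j=\int_{(j-1/2)/N}^{(j+1/2)/N}g$, for $j\in\Z$, has total variation at most $\int|g(x+1/N)-g(x)|\,dx\le V/N$. We obtain $P_X$ from it by moving the mass $a'_{2N}\le V/(4N)$ to the index $N$. Hence $v(X)\le2V$ and $\max P_X\le V/(2N)$. The same applies to $Y$.
\end{myproof}

\subsection*{Proofs for \S\ref{subsec:lower}}

For distributions $\mu,\nu$ on $\F\cap[1,2)$, let $D_t(\mu,\nu)=\Pro{T\le t}-G(t)$, computed for independent $X\sim\mu$ and $Y\sim\nu$. This is a bilinear function of $(\mu,\nu)$.

\begin{myproof}{Theorem~\ref{thm:lower}(a)}
Put $\alpha=2^{-s}$ and $\beta=2^{-s'}$, both of which lie in $[2/N,1]$. We first construct operands near the threshold for which the closed form fails by a constant, and then dilute them.

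Let $a$ be the largest power of two not exceeding $\min(1/\alpha,N/16)$, and let $b=N/(16a)$. Then $\frac18\le a\alpha\le1$, and $b$ is an integer with $b\ge N\alpha/16$. Consider $x=\frac54+j/N$ with $0\le j<a$, and $y=1+n/N$ with $0\le n<b$. The result $z=xy^{\pm1}$ lies in $[1,2)$, and
\[
Nz=\tfrac54Ny^{\pm1}+j+j(y^{\pm1}-1).
\]
The last term has a fixed sign, and its modulus is at most $jn/N<\frac1{16}$. By the pigeonhole principle, there are at least $b/16$ values of $y$ for which the first term lies, modulo $1$, in a single arc of length $\frac1{16}$. Let $\nu_0$ be uniform on these values, and let $\mu_0$ be uniform on all $a$ values of $x$. Under $\mu_0\times\nu_0$, the number $Nz$ lies modulo $1$ in an arc of length less than $\frac18$.

The event $T\in(\frac18,\frac14]$ requires $Nz\in(\frac1{16},\frac14)$ modulo $1$. The event $T\in(-\frac14,-\frac18]$ requires $Nz\in(-\frac14,-\frac1{16}]$ modulo $1$. The arc cannot meet both sets, so one of these events has probability zero. On the other hand $d_\infty\ge\frac12$ on $[-\frac12,\frac12]$, so the closed form gives each of the two intervals mass at least $\frac1{16}$. Hence $|D_t(\mu_0,\nu_0)|\ge\frac1{32}$ for some $t$.

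Now let $\upsilon$ be uniform on $\F\cap[1,2)$. Put $\theta=\frac14$ and $\theta'=\sqrt{\min(1,N\alpha\beta)/512}$, and define
\[
\mu_1=\theta\mu_0+(1-\theta)\upsilon,\qquad\nu_1=\theta'\nu_0+(1-\theta')\upsilon.
\]
Expanding the square gives $c(\mu_1)=1/N+\theta^2(c(\mu_0)-1/N)$, and similarly for $\nu_1$. We have $c(\mu_0)=1/a\le8\alpha$ and $c(\nu_0)\le16/b\le256/(N\alpha)$. It follows that $c(\mu_1)\le\alpha$ and $c(\nu_1)\le\beta$. So all four pairs in $\{\mu_1,\upsilon\}\times\{\nu_1,\upsilon\}$ satisfy the entropy constraints. By bilinearity,
\[
\theta\theta'D_t(\mu_0,\nu_0)=D_t\big(\mu_1-(1-\theta)\upsilon,\ \nu_1-(1-\theta')\upsilon\big).
\]
One of the four pairs therefore has $|D_t|\ge\theta\theta'/128\ge2^{-14}\sqrt{\min(1,N\alpha\beta)}$.
\end{myproof}

\begin{myproof}{Theorem~\ref{thm:lower}(b)}
Since $G(0)=\frac12$, the bilinear form $D_0$ is given by an $N\times N$ matrix $\Phi$ with entries $\pm\frac12$. Let $y$ be a vector of independent uniform signs. Each coordinate $\zeta$ of $\Phi y$ satisfies $\Exp{\zeta^2}=N/4$ and $\Exp{\zeta^4}\le3(N/4)^2$. H\"older's inequality gives $\Exp{|\zeta|}\ge\sqrt{N/12}$. So there are sign vectors $x,y$ with $x^\top\Phi y\ge N^{3/2}/\sqrt{12}$.

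Write $x=x^+-x^-$, where $x^\pm_j=(3\pm x_j)/2\in\{1,2\}$, and do the same for $y$. One of the four resulting terms has modulus at least $N^{3/2}/(4\sqrt{12})$. We normalize its two vectors, whose sums lie in $[N,2N]$. This gives distributions with the required probabilities, for which $|D_0|\ge1/(16\sqrt{12N})\ge\sqrt u/40$.
\end{myproof}

\begin{myproof}{Theorem~\ref{thm:lower}(c)}
Write $X=j/N$ and $Y=n/N$. For $1\le l\le p-1$, exactly $N/2^{l+1}$ values of $n$ are divisible by $2^l$ but not by $2^{l+1}$. For such an $n$, the product is exact if $2^{p+1-l}$ divides $j$, and the quotient is exact if $n/2^l$ divides $j$. As $n/2^l<2^{p+1-l}$, there are at least $2^{l-1}$ such $j$ in either case. Hence $\Pro{T=0}\ge(p-1)/(4N)=(p-1)u/2$. Since $G$ is continuous, $\Delta_0$ is at least half of this jump.
\end{myproof}

\subsection*{Proofs for \S\ref{subsec:cov}}

\begin{myproof}{Theorem~\ref{thm:cov}}
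(a) Let $a(x)=x-\round(x)$. The covariance equals $\int wa\,dx$, and this integral converges absolutely because $|wa|\le u|x-\mu|f$. On a binade $I$, the function $a^2/2$ is Lipschitz, vanishes at both ends, and has derivative $a$ almost everywhere. Moreover $a^2=u^24^{e(I)}W^2$. Integrating by parts on each binade,
\[
\cov(Z,\erel(Z))=-\frac{u^2}2\sum_I4^{e(I)}\int_IW^2\,dw.
\]
The bound follows from $W^2\le1$. As a function on $I$, $W^2$ is a fixed periodic function of mean $\frac13$, rescaled to have period $2^{e(I)}/N$. So if $w$ is absolutely continuous, $\int_IW^2w'\to\frac13\int_Iw'$. Dominated convergence in the sum over $I$ gives the limit.

(b) For $A\in\mathcal A$ and $B\in\mathcal B$ we have $\Exp{\one_A\one_BU/M}=0$. Thus
\[
\Exp{\one_A\one_BT}=-\int_{-1}^1\big(\Pro{A\cap B,\ T\le t}-\Pro{A\cap B,\ U/M\le t}\big)\,dt,
\]
which has modulus at most $2\Delta$. By independence, $\|Z\|_\infty=\|X\|_\infty\|Y^{\pm1}\|_\infty$. Write
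\[
X=\int_0^{\|X\|_\infty}\big(\one_{\{X>s\}}-\one_{\{X<-s\}}\big)\,ds,
\]
and likewise for $Y^{\pm1}$. Expanding the product gives $|\Exp{ZT}|\le8\Delta\|Z\|_\infty$. Also $|\Exp Z\Exp T|\le2\Delta\|Z\|_\infty$. We add the two bounds and multiply by $u$.
\end{myproof}

\subsection*{Proofs for \S\ref{sec:programs}}

\begin{myproof}{Proposition~\ref{prop:entropy}}
We have $\big|\ln|X|-\ln|X_0|\big|\le2Ku$. The cells in the proof of Lemma~\ref{lem:bilinear} have length at most $2u$, at every precision. So if $\ln m(X)$ lies in a given cell, then $\ln m(X_0)$ lies in an arc of length at most $2u+4Ku=(1+2K)/N$. The density of $\ln m(X_0)$ is at most $\Lambda$. Hence $c(X)\le\max P_X\le\Lambda(1+2K)/N$.
\end{myproof}

\begin{myproof}{Corollary~\ref{cor:program}}
Let $E_j=\{W_1\le t_1,\dots,W_j\le t_j\}$, with $E_0$ the sure event. Fix $j$ and condition on the inputs outside $I_j\cup I_j'$. Let $\mathcal A$ and $\mathcal B$ be generated by $I_j$ and $I_j'$. They are independent, $X_j$ is $\mathcal A$-measurable, and $Y_j$ is $\mathcal B$-measurable. Each earlier error is measurable with respect to one of them, so $E_{j-1}$ has the form $A\cap B$. We apply Theorem~\ref{thm:main}(a) and average over the conditioning:
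\[
\Big|\Pro{E_j}-\frac{1+t_j}2\,\Pro{E_{j-1}}\Big|\le82\,\Exp{\kappa_j^{1/3}}.
\]
The corollary follows by induction on $j$.
\end{myproof}

\end{document}
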